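# Dependent hazard rate mixtures without latent partitions: the posterior distribution and a dichotomy for convolution kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel mixtures of dependent completely random measures are a standard prior for the hazard rates of related experiments. Their posterior is known conditionally on a latent partition of the data, which is then integrated out by MCMC. For fixed hyperparameters, we describe the posterior given the data alone as a tilted version of the prior plus the jumps of an explicit Markov chain. For a fixed number of experiments and kernels of finite order, the chain and the marginal likelihood are computed exactly, in polynomially many arithmetic operations, from a table of Lévy moments that are assumed finite. This class includes the Dykstra–Laud, Ornstein–Uhlenbeck and rectangular kernels on a bounded window. Our main result concerns homogeneous priors with finite moments and arbitrary locally bounded convolution kernels. We define the width of the posterior as the number of terms needed to separate the two sides of a moving cut of the latent space. The width is polynomial in the sample size, on every bounded window and for all data, if and only if the kernel is, on bounded intervals, a piecewise exponential polynomial with equally spaced knots. For dependent extended gamma processes we find the width exactly.

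KEYWORDS: Bayesian nonparametrics; Completely random measures; Dependent processes; Exponential splines; Extended gamma processes; Partial exchangeability.

## 1 Introduction

Priors for hazard rates built from random measures go back to Dykstra and Laud (1981), who modelled an increasing hazard by a weighted gamma process. Lo and Weng (1989) allowed a general kernel, and James (2005) a general completely random measure (CRM). These papers deal with one homogeneous sample. For data from $\gamma$ related experiments, Lijoi and Nipoti (2014) proposed the hazard rates

$$\tilde h_\ell(t)=\int_{\mathbb Y}k(t;y)\,\tilde\mu_\ell(dy),\qquad \ell=1,\dots,\gamma, \tag{1}$$

where each $\tilde\mu_\ell$ is the sum of its own CRM and a CRM common to all experiments. Their main result (Proposition 2, extended to $\gamma>2$ in their Proposition 4) gives the posterior of (1) conditionally on a latent location for each exact observation and on labels recording which CRM produced it. Removing these variables involves a sum over all partitions of the exact observations. They regard this step as analytically out of reach and use a Gibbs sampler.

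Later work has enlarged the class of priors while keeping the conditional form of the result. Camerlenghi et al. (2021) treat hierarchical CRMs, and Del Sole et al. (2026) apply them to competing risks. Both condition on nested latent partitions. Catalano and Del Sole (2025) remove one level of nesting for normalized hierarchical measures whose atoms are observed. The closest reduction for hazard mixtures is that of Ho (2006). For one sample and an indicator kernel, he replaces partitions by the fewer, though exponentially many, $\mathbf S$-paths, which he samples by MCMC. For general product partition models, Kohonen and Corander (2013) compute exact posteriors in exponential time.

We ask for which kernels the posterior given the data alone has a description of polynomial size. We first give an unconditional form of the theorem of Lijoi and Nipoti, valid for every kernel and every vector of measures driven by a Poisson random measure (Proposition 1). This step is elementary. We then show that, for fixed $\gamma$ and under a moment condition, it can be evaluated in polynomially many operations for all kernels *of finite order* (Proposition 2). On a bounded window these include the three kernels in the consistency theorem of Del Sole et al. (2026), among them the rectangular one.

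The main result is a converse (Proposition 3). For homogeneous priors with finite moments, it identifies all the locally bounded measurable functions $\varphi$ such that $k(t;y)=\varphi(t-y)$ gives a posterior of polynomial width on every bounded window. The criterion is partly arithmetic: $\varphi=\mathbb 1_{[0,1]}+\mathbb 1_{[0,a]}$ meets it exactly when $a$ is rational. To our knowledge, no such characterization is available even for one sample.

Several ideas are borrowed. The Poisson calculus is that of James (2005). Recursions on finite-dimensional spaces of polynomials underlie the computable filters of Chaleyat-Maurel and Genon-Catalot (2006) and Papaspiliopoulos and Ruggiero (2014), as well as Barvinok's (1996) algorithm for permanents of low rank. Measuring size by ranks across cuts follows Nisan (1991) and Oum and Seymour (2006). Lemma 3 is a local version of the classical theorem that finite-dimensional translation invariant spaces consist of exponential polynomials (Anselone and Korevaar, 1964).

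Section 2 sets out the model. Section 3 describes the posterior and its computation, and Section 4 states the main result. Section 5 treats dependent extended gamma processes, Section 6 gives examples, and Section 7 discusses the limits of the results. The proofs are in the Appendix.

## 2 Priors for dependent hazard rate functions

Let $\mathbb Y$ be a Polish space and $\mathbb W=([0,\infty)^\gamma\setminus\{0\})\times\mathbb Y$, with points $w=(s,y)$. Let $N$ be a Poisson random measure on $\mathbb W$ with $\sigma$-finite intensity $\nu$, and write $N(f)=\int f\,dN$. In (1) we take

$$\tilde\mu_\ell(B)=\int_{\mathbb W}s_\ell\,\mathbb 1_B(y)\,N(dw)$$

and a measurable kernel $k\ge0$ that is locally integrable in $t$. The survival functions are $\tilde S_\ell(t)=\exp(-\int_0^t\tilde h_\ell(u)\,du)$. Hyperparameters of $\nu$ and $k$ are held fixed.

The *GM-dependent* CRMs of Lijoi and Nipoti (2014) correspond to

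$$\nu(ds,dy)=c\Big\{z\sum_{\ell=1}^\gamma\rho_\ell(ds)+(1-z)\rho_0(ds)\Big\}P_0(dy). \tag{2}$$

Here $c>0$, $z\in[0,1]$ and $P_0$ is a non-atomic probability measure. The measures $\rho_\ell$ and $\rho_0$ are the images of a single Lévy measure $\varrho(v)\,dv$ under $v\mapsto ve_\ell$ and $v\mapsto v(1,\dots,1)$. Other choices of $\nu$ give Lévy copula models (Epifani and Lijoi, 2010), compound random measures (Griffin and Leisen, 2017) and hierarchical CRMs (Catalano and Del Sole, 2025, Theorem 2.3).

We observe positive times $T_1,\dots,T_n$, where $T_i$ belongs to sample $\ell_i$. The first $m$ are exact and the others are independently right-censored. Put

$$f_i(w)=s_{\ell_i}k(T_i;y)\quad(i\le m),\qquad g(w)=\sum_{i=1}^n s_{\ell_i}\int_0^{T_i}k(t;y)\,dt,$$

and $f=(f_1,\dots,f_m)$. The likelihood is

$$\mathcal L(N)=e^{-N(g)}\prod_{i=1}^mN(f_i). \tag{3}$$

We consider only data with $0<\mathbb E\mathcal L(N)<\infty$, and define the posterior by Bayes' formula. Ties are allowed. Finally, let

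$$\nu^*=e^{-g}\nu,\qquad \psi=\int(1-e^{-g})\,d\nu,$$

and let $N^*$ be a Poisson random measure with intensity $\nu^*$.

## 3 Characterization of the posterior distribution

### 3.1 The posterior given the data alone

Define functions of $x\in[0,\infty)^m$ by $Q_{m+1}=1$ and

$$Q_j(x)=x_jQ_{j+1}(x)+\int f_j(w)\,Q_{j+1}(x+f(w))\,\nu^*(dw),\qquad j=m,\dots,1. \tag{4}$$

They determine a Markov chain of finite point measures $\Xi_0=0,\Xi_1,\dots,\Xi_m$. Given $\Xi_{j-1}$, put $x=\Xi_{j-1}(f)$ and set

$$\Xi_j=\begin{cases}\Xi_{j-1}&\text{with probability } x_jQ_{j+1}(x)/Q_j(x),\\[2pt] \Xi_{j-1}+\delta_w&\text{with probability } f_j(w)Q_{j+1}(x+f(w))\,\nu^*(dw)/Q_j(x).\end{cases} \tag{5}$$

PROPOSITION 1. *Each $Q_j$ is a polynomial with finite non-negative coefficients and $Q_j(0)>0$. The marginal likelihood is $e^{-\psi}Q_1(0)$. Given the data, $N$ is distributed as $N^*+\Xi_m$, with independent summands. Hence the posterior law of $(\tilde h_1,\dots,\tilde h_\gamma)$ is that of*

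$$\int s\,k(\cdot\,;y)\,N^*(ds,dy)+\sum_{(s,y)\in\Xi_m}s\,k(\cdot\,;y).$$

REMARK 1. The conditional characterizations follow from this one. If step $j$ adds a point, assign observation $j$ to it. Otherwise assign $j$ to an earlier point $w$ with probability $f_j(w)/x_j$. The ratios in (5) telescope, so the resulting partition $\pi$ and the points $w_C$ of its blocks have joint law

$$\frac1{Q_1(0)}\prod_{C\in\pi}\Big\{\prod_{i\in C}f_i(w_C)\Big\}\nu^*(dw_C).$$

This is the formula of James (2005). Under (2), condition on $\pi$, on the locations, and on whether each jump lies on an axis or on the diagonal. If the jump of block $C$ has direction $e$ and location $y$, its size has density proportional to $v^{|C|}e^{-v g(e,y)}\varrho(v)$, independently of the other sizes. This gives Propositions 2 and 4 of Lijoi and Nipoti (2014). □

Multiplying (3) by $\tilde S_\ell(t)$ amounts to adding an observation censored at $t$ to sample $\ell$. Every posterior mixed moment of the survival functions is therefore a ratio of two marginal likelihoods.

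### 3.2 Kernels of finite order

In general $Q_1$ has $2^m$ coefficients. The following structure makes it unnecessary to list them.

DEFINITION 1. The kernel has *order $r$* on a set of times if there are measurable maps $\theta:\mathbb Y\to\mathbb R$ and $b:\mathbb Y\to\mathbb R^r$ with the following property. For each such time $t$ there are $\vartheta(t)\in\mathbb R$ and $a^-(t),a^+(t)\in\mathbb R^r$ such that, $\nu$-almost everywhere,

$$k(t;y)=\begin{cases}a^-(t)\cdot b(y)&\text{if }\theta(y)\le\vartheta(t),\\ a^+(t)\cdot b(y)&\text{if }\theta(y)>\vartheta(t).\end{cases}$$

No signs are imposed on $a^\pm$ or $b$. The Dykstra–Laud kernel $\beta(y)\mathbb 1_{\{y\le t\}}$ and the Ornstein–Uhlenbeck kernel $e^{-\kappa(t-y)}\mathbb 1_{\{y\le t\}}$ have order one, with $\theta(y)=y$. Other choices of $\theta$ are also useful. The rectangular kernel $\mathbb 1_{\{0\le t-y<\tau\}}$ on $\mathbb Y=[0,T]$ has order $\lfloor T/\tau\rfloor+1$, with $\theta(y)=y\bmod\tau$.

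Put $d=\gamma r$ and $\mathbf b(w)=(s_1b(y),\dots,s_\gamma b(y))\in\mathbb R^d$. Number the exact observations so that the values $\vartheta_i=\vartheta(T_i)$ are non-decreasing, and set $\vartheta_0=-\infty$ and $\vartheta_{m+1}=\infty$. In multi-index notation, the *moment table* consists of the integrals

$$\int_{\{\theta(y)\le\vartheta_j\}}\mathbf b(w)^\alpha\,\nu^*(dw),\qquad 1\le j\le m+1,\quad 1\le|\alpha|\le2m. \tag{6}$$

PROPOSITION 2. *Let $k$ have order $r$ on the exact times, and let the integrals (6) converge absolutely. On each cell $\{\vartheta_l<\theta(y)\le\vartheta_{l+1}\}$, the $\nu^*$-density in (5) is a polynomial of degree at most $m$ in $\mathbf b(w)$. Each of the following can be computed from (6) and the vectors $a^\pm(T_i)$ in $(m+1)^{O(\gamma r)}$ arithmetic operations, where the implied constant is absolute:*

*(i) the number $Q_1(0)$;*

*(ii) for given $j$ and $x$, the probabilities in (5) of adding no point and of adding a point in each cell, and all coefficients of these polynomials.*

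Thus $\Xi_m$ is generated exactly by $m$ discrete choices and at most $m$ draws from explicit laws on $\mathbb W$. Posterior moments of the survival functions need no simulation at all. The operation count excludes the evaluation of $\psi$ and (6), the draws on $\mathbb W$, and the simulation of $N^*$.

## 4 Kernels with a posterior of polynomial width

To state a converse we need a notion of size that belongs to the posterior itself and does not depend on a choice of latent variables. For a Borel set $B\subset\mathbb Y$, let $N|_B$ be the restriction of $N$ to $\{y\in B\}$. Under the prior, $N|_B$ and $N|_{B^c}$ are independent.

DEFINITION 2. The *rank* $R(B)$ is the least $p$ such that the posterior law of $(N|_B,N|_{B^c})$ is a sum of $p$ products of finite signed measures. For $\mathbb Y=[0,T]$, a *sweep* is a Borel map $\theta:[0,T]\to\mathbb R$ whose level sets are Lebesgue null. The *width* of the posterior is

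$$\min_{\theta}\ \max_{u\in\mathbb R}\ R(\{\theta\le u\}),$$

where the minimum is over all sweeps, including those that depend on the data.

Expanding the product in (3) shows that $R(B)\le2^m$. Any latent variable that makes $N|_B$ and $N|_{B^c}$ conditionally independent a posteriori takes at least $R(B)$ values. More generally, suppose that the posterior expectations of all bounded products $F(N|_B)F'(N|_{B^c})$ are scalar products of a vector depending on $F$ and a vector depending on $F'$, as in a forward–backward recursion. Then these vectors have at least $R(B)$ entries.

An *exponential polynomial* is a real solution of a non-trivial homogeneous linear differential equation with constant coefficients.

DEFINITION 3. A function $\varphi:\mathbb R\to\mathbb R$ is a *locally cardinal exponential spline* if for every $T>0$ there are $a\in\mathbb R$ and $\tau>0$ such that $\varphi$ agrees almost everywhere with an exponential polynomial on each interval $(a+j\tau,a+(j+1)\tau)\cap(-T,T)$, $j\in\mathbb Z$. Continuity at the knots is not required.

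Fix $\gamma\ge1$ and a non-zero measure $\rho$ on $[0,\infty)^\gamma\setminus\{0\}$ with $\int|s|^p\rho(ds)<\infty$ for all $p\ge1$. The *model with horizon $T$* has $\mathbb Y=[0,T]$, observations in $(0,T]$ and intensity $\nu(ds,dy)=\rho(ds)P_0(dy)$, where $P_0$ is any probability measure equivalent to Lebesgue measure on $[0,T]$. GM-dependent and hierarchical gamma CRMs with such a base measure are examples. We write $|B|$ for the Lebesgue measure of $B\subset\mathbb R$.

PROPOSITION 3. *Let $k(t;y)=\varphi(t-y)$, where $\varphi:\mathbb R\to[0,\infty)$ is measurable and locally bounded. In the models just described, the following are equivalent.*

*(a) The function $\varphi$ is a locally cardinal exponential spline.*

*(b) For every horizon $T$, the kernel has finite order on $(0,T]$, with $b$ bounded and $\theta$ a sweep.*

*(c) For every horizon $T$ there is $C<\infty$ such that every dataset with $m$ exact observations has a posterior of width at most $(m+1)^C$.*

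*If (a) fails, then for every sufficiently large $T$ there is an interval $J\subset[0,T]$ with the following property. For every $C$ and all large $m$, there is a non-empty open set of exact times $(T_1,\dots,T_m)$, all from one sample, on which*

$$R(B)>m^C\quad\text{for every Borel set } B \text{ with }\ \tfrac13|J|\le|B\cap J|\le\tfrac23|J|. \tag{7}$$

Under (b) the hypotheses of Proposition 2 hold. So that proposition covers every convolution kernel whose posterior has polynomial width on all windows. For the remaining kernels, (7) excludes more than sweeps. It also excludes any recursive binary splitting of the latent space into small pieces with polynomial rank at each piece, since one of the pieces must contain between one third and two thirds of $J$.

The proof of necessity has three parts. Matroid intersection turns a small posterior rank into a division of the observations for which two blocks of the kernel have low rank. A compactness argument passes from finitely many observations to measurable sets of times. Finally, low rank forces the cut to be invariant under the differences of the singular points of $\varphi$, which is impossible unless those points lie locally on a lattice.

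## 5 Dependent extended gamma processes

Consider the example of Lijoi and Nipoti (2014), with any number $\gamma$ of samples. Take (2) with $\varrho(v)=e^{-v}/v$ and $P_0$ uniform on $[0,T]$, where $T\ge\max_iT_i$, and let $k(t;y)=\beta\mathbb 1_{\{y\le t\}}$ with $\beta>0$. Suppose that $T_1\le\dots\le T_m$ and that sample $\ell$ has $m_\ell$ exact observations. Put $D=\prod_{\ell}(m_\ell+1)$ and

$$K_\ell(y)=\beta\sum_{i\le n:\,\ell_i=\ell}(T_i-y)_+,\qquad K_0=\sum_{\ell=1}^\gamma K_\ell,\qquad I_{o,p}(t)=\int_0^t\Big(\frac{\beta}{1+K_o(y)}\Big)^pP_0(dy)$$

for $o=0,\dots,\gamma$. These integrals are elementary, because $K_o$ is piecewise linear.

For $\xi\in\mathbb R^\gamma$, write $\partial_\ell=\partial/\partial\xi_\ell$ and $\partial_0=\partial_1+\dots+\partial_\gamma$. Define polynomials in $\xi$ by $q_{m+1}=1$ and

$$q_j=\xi_{\ell_j}q_{j+1}+\sum_{p=0}^{m-j}\Big\{cz\,I_{\ell_j,p+1}(T_j)\,\partial_{\ell_j}^{\,p}+c(1-z)\,I_{0,p+1}(T_j)\,\partial_0^{\,p}\Big\}q_{j+1}. \tag{8}$$

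COROLLARY 1. *(i) The marginal likelihood is*

$$q_1(0)\exp\Big\{-cz\sum_{\ell=1}^\gamma\int\log(1+K_\ell)\,dP_0-c(1-z)\int\log(1+K_0)\,dP_0\Big\}.$$

*Each $q_j$ has at most $D$ coefficients. Given the scalar coefficients in (8), all the $q_j$ are obtained by $O(\gamma m^2D)$ additions and multiplications of non-negative numbers.*

*(ii) Step $j$ of (5) is as follows. Let $\xi$ be $\beta$ times the sum of the jump vectors drawn so far. Select a summand of (8) with probability proportional to its value at $\xi$. The first summand adds no point. The summand containing $I_{o,p+1}$ adds a point whose location has density proportional to $(1+K_o(y))^{-p-1}$ on $[0,T_j]$, and whose size is gamma distributed with shape $p+1$ and rate $1+K_o(y)$. This jump belongs to all samples if $o=0$, and to sample $\ell_j$ otherwise.*

*(iii) If $z>0$, the width of the posterior is exactly $D$, for every dataset.*

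Hence no sweep can carry fewer terms than the $D$ coefficients used by (8). Part (i) also gives the posterior density of $(c,z,\beta)$, under any prior, up to normalization. For $\gamma=1$, recursion (8) merely sums $\mathbf S$-path weights of the kind found by Ho (2006) one coordinate at a time, and we claim no novelty for that case.

## 6 Illustrations

### 6.1 Some convolution kernels

Condition (a) of Proposition 3 holds for the step function $\mathbb 1_{[0,\infty)}$ and for the Ornstein–Uhlenbeck, Laplace, Erlang, rectangular, triangular and Epanechnikov kernels. It fails for gamma densities of non-integer shape greater than one, and for the Gaussian kernel. Distinct Gaussian translates are linearly independent on every set of positive measure, so by Lemma 2 any $m$ distinct exact times from one sample give the largest possible width, $2^m$.

Smoothness does not decide the matter. For $a>0$, the kernel $\mathbb 1_{[0,1]}+\mathbb 1_{[0,a]}$ is piecewise constant. Its posterior has polynomial width on every window when $a$ is rational. When $a$ is irrational and the window is long enough, the worst-case width grows faster than every power of $m$.

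### 6.2 Leukemia datasets

As printed in Lijoi and Nipoti (2014), the first leukemia dataset has $(m_1,m_2)=(10,21)$. The latent partition then ranges over more than $10^{25}$ values. Corollary 1 replaces the sum over them by 31 steps on arrays of at most 242 numbers. The second dataset has $(m_1,m_2)=(17,18)$ and needs 35 steps on arrays of at most 342 numbers. For $z>0$ these array sizes equal the widths of the two posteriors.

## 7 Concluding remarks

The results have three limits. First, the exponent in Proposition 2 grows with $\gamma$ and with the order of the kernel, which for the rectangular kernel is about the ratio of horizon to bandwidth. Corollary 1(iii) shows that the dependence on $\gamma$ is already present in the width. Second, Proposition 3 concerns exact representations and worst-case data. It needs no assumption from complexity theory, but it does not exclude fast approximations or fast samplers of another kind. Third, the converse is proved only for convolution kernels. We do not know whether polynomial width implies finite order for general kernels.

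## Appendix

### A Proof of Proposition 1

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1):

$$\mathbb E\int H(w,N^*)\,N^*(dw)=\int\mathbb E\,H(w,N^*+\delta_w)\,\nu^*(dw).$$

It holds for measurable $H\ge0$, and for signed $H$ under absolute integrability.

Since $\mathbb E\mathcal L(N)>0$, we have $e^{-\psi}=\mathbb Ee^{-N(g)}>0$. For measurable $u\ge0$,

$$\mathbb Ee^{-N(g+u)}=e^{-\psi}\exp\Big\{-\int(1-e^{-u})\,d\nu^*\Big\}.$$

Laplace functionals determine laws, so for measurable $F\ge0$,

$$\mathbb E[F(N)\mathcal L(N)]=e^{-\psi}\,\mathbb E\Big[F(N^*)\prod_{i\le m}N^*(f_i)\Big]. \tag{A.1}$$

For non-empty $C\subset\{1,\dots,m\}$, put $\kappa(C)=\int\prod_{i\in C}f_i\,d\nu^*$. Repeated use of the Mecke formula shows that $\mathbb E\prod_{i\in A}N^*(f_i)$ is the sum of $\prod_{C\in\pi}\kappa(C)$ over the partitions $\pi$ of $A$. The marginal likelihood is positive, so every $\kappa(\{i\})$ is positive. It is finite and at least $e^{-\psi}\kappa(C)\prod_{i\notin C}\kappa(\{i\})$, so every $\kappa(C)$ is finite. All the moments $\mathbb E\prod_{i\in A}N^*(f_i)$ are therefore positive and finite.

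For a finite point measure $\Xi$, let

$$\Lambda_j(\Xi)=\mathbb E\Big[F(\Xi+N^*)\prod_{i=j}^m(\Xi+N^*)(f_i)\Big].$$

Split the factor with $i=j$ into $\Xi(f_j)+N^*(f_j)$ and apply the Mecke formula to the second part. This gives

$$\Lambda_j(\Xi)=\Xi(f_j)\Lambda_{j+1}(\Xi)+\int f_j(w)\Lambda_{j+1}(\Xi+\delta_w)\,\nu^*(dw). \tag{A.2}$$

The same computation with $F=1$, and with an arbitrary $x$ in place of $\Xi(f)$, shows that the solution of (4) is

$$Q_j(x)=\mathbb E\prod_{i=j}^m\{x_i+N^*(f_i)\}. \tag{A.3}$$

This proves the claims about $Q_j$ and the marginal likelihood.

Dividing (A.2) by $Q_j(\Xi(f))$ and comparing with (5), we get

$$\frac{\Lambda_j(\Xi_{j-1})}{Q_j(\Xi_{j-1}(f))}=\mathbb E\Big[\frac{\Lambda_{j+1}(\Xi_j)}{Q_{j+1}(\Xi_j(f))}\,\Big|\,\Xi_{j-1}\Big].$$

Iteration yields $\Lambda_1(0)/Q_1(0)=\mathbb EF(\Xi_m+N^*)$. By (A.1), the left side is the posterior expectation of $F(N)$. □

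### B Proof of Proposition 2

By Definition 1 we can write, $\nu^*$-almost everywhere,

$$f_i=(u_i\cdot\mathbf b)\mathbb 1_{\{\theta\le\vartheta_i\}}+v_i\cdot\mathbf b.$$

Here $u_i,v_i\in\mathbb R^d$ equal $a^-(T_i)-a^+(T_i)$ and $a^+(T_i)$ in block $\ell_i$, and vanish elsewhere. Let $X_i=N^*(\mathbf b\mathbb 1_{\{\theta\le\vartheta_i\}})$ and $X=N^*(\mathbf b)$, so that $N^*(f_i)=u_i\cdot X_i+v_i\cdot X$. By assumption, $N^*(|\mathbf b|)$ has finite moments up to order $2m$. This justifies the signed uses of the Mecke formula below.

For a polynomial $P$ in $\xi\in\mathbb R^d$ of degree less than $2m$, define

$$(L_iP)(\xi)=(u_i\cdot\xi)P(\xi)+\int_{\{\theta\le\vartheta_i\}}(u_i\cdot\mathbf b)\,P(\xi+\mathbf b)\,d\nu^*.$$

The binomial theorem expresses the coefficients of $L_iP$ through those of $P$ and the table (6). For $|\alpha|\le m$, let $H_\alpha(\xi)=\mathbb E(\xi+X)^\alpha$. These polynomials are also computed from (6), since $H_0=1$ and the Mecke formula gives

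$$H_{\alpha+e_l}(\xi)=\xi_lH_\alpha(\xi)+\int\mathbf b_l\,H_\alpha(\xi+\mathbf b)\,d\nu^*.$$

For real $c_j,\dots,c_m$ we claim that

$$\{(c_j+L_j)\cdots(c_m+L_m)H_\alpha\}(\xi)=\mathbb E\Big[(\xi+X)^\alpha\prod_{i=j}^m\{c_i+u_i\cdot(\xi+X_i)\}\Big]. \tag{B.1}$$

For $j=m+1$ this is the definition of $H_\alpha$. To pass from $j+1$ to $j$, apply the Mecke formula to the term $u_j\cdot X_j$ on the right. The added point $w$ satisfies $\theta\le\vartheta_j$, so it adds $\mathbf b(w)$ to $X$ and to every $X_i$ with $i>j$. This is the same as replacing $\xi$ by $\xi+\mathbf b(w)$, which proves (B.1).

Now introduce $d$ indeterminates $\lambda$ and expand

$$\prod_{i=j}^m(x_i+u_i\cdot X_i+v_i\cdot\lambda)=\sum_{|\alpha|\le m}G_\alpha\lambda^\alpha.$$

Setting $\lambda=X$ and using (A.3) gives $Q_j(x)=\sum_\alpha\mathbb E[X^\alpha G_\alpha]$. By (B.1),

$$Q_j(x)=\sum_{|\alpha|\le m}[\lambda^\alpha]\,\{(x_j+v_j\cdot\lambda+L_j)\cdots(x_m+v_m\cdot\lambda+L_m)H_\alpha\}(0), \tag{B.2}$$

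where $[\lambda^\alpha]$ extracts a coefficient.

On the cell $\{\vartheta_l<\theta\le\vartheta_{l+1}\}$ we have $f_i(w)=(u_i\mathbb 1_{\{i>l\}}+v_i)\cdot\zeta$ with $\zeta=\mathbf b(w)$. Treat $\zeta$ as $d$ further indeterminates and substitute $x_i+f_i(w)$ for $x_i$ in (B.2), with $j+1$ in place of $j$. This gives the coefficients of $f_j(w)Q_{j+1}(x+f(w))$ as a polynomial in $\zeta$. By (A.3) it has degree at most $m$, and it has no constant term. Its integral over the cell is therefore a linear combination of entries of (6).

Every polynomial in the computation has at most $3d$ variables and degree at most $2m$ in each. Each operator application thus costs $(m+1)^{O(d)}$ operations. There are at most $m$ applications for each of at most $(m+1)^d$ indices $\alpha$ and $m+1$ cells. □

### C Two lemmas on the rank

For $B\subset\mathbb Y$, let $V_B\subset\mathbb R^m$ be the orthogonal complement of

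$$\{a\in\mathbb R^m:\ a\cdot f=0\ \ \nu\text{-almost everywhere on }\{y\in B\}\}.$$

For $A\subset\{1,\dots,m\}$, let $r_B(A)$ be the dimension of the span of the functions $f_i\mathbb 1_B$, $i\in A$, modulo $\nu$-null sets. It is also the dimension of the span of the coordinate forms $x_i$, $i\in A$, on $V_B$. Since $g$ is finite, $\nu$ and $\nu^*$ have the same null sets.

The *rank* of a polynomial $P(x,x')$ on a product of two vector spaces is the rank of its coefficient matrix. Equivalently, it is the least number of terms in an expression $\sum_ap_a(x)p'_a(x')$. It is submultiplicative, and it does not increase under separate affine substitutions in $x$ and $x'$. For bounded degree it is lower semicontinuous in the coefficients.

LEMMA 1. *$R(B)$ is the rank of $P(x,x')=\prod_{i=1}^m(x_i+x_i')$ on $V_B\times V_{B^c}$.*

PROOF. The vectors $X=N^*(f\mathbb 1_B)$ and $X'=N^*(f\mathbb 1_{B^c})$ lie almost surely in $V_B$ and $V_{B^c}$. By (A.1), the posterior has density $P(X,X')/Q_1(0)$ with respect to the product of the laws of $N^*|_B$ and $N^*|_{B^c}$.

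We first show that a polynomial on $V_B$ that vanishes almost surely at $X$ is zero. The image of $\nu^*$ under $f\mathbb 1_B$, restricted to $\mathbb R^m\setminus\{0\}$, has a support that spans $V_B$. Choose a basis $z_1,\dots,z_p$ of $V_B$ in this support. Fix integers $n_l\ge0$ and small disjoint balls around the $z_l$, away from the origin.

Since $\int|f|\,d\nu^*<\infty$, the points with $|f|>\varepsilon$ have finite intensity, and the expected total contribution of the other points tends to zero with $\varepsilon$. For small $\varepsilon$, there is positive probability that $N^*|_B$ has exactly $n_l$ points with $f$ in the $l$-th ball, for every $l$, and no other point with $|f|>\varepsilon$. Independently, the remaining contribution is as small as we wish with probability at least one half. Hence $\sum_ln_lz_l$ belongs to the support of $X$. A polynomial vanishing at all these points is zero on $V_B$. The same argument applies to $X'$.

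Now take a shortest expression $P=\sum_{a=1}^Rp_a(x)p'_a(x')$. Both families $(p_a)$ and $(p'_a)$ are linearly independent. They lie in the spans of the sections of $P$, and hence in the spans of the square-free monomials. So $p_a(X)$ and $p'_a(X')$ are integrable, by Appendix A. By the previous paragraph, the signed measures with these densities form two linearly independent families. The sum of their products therefore cannot be written with fewer than $R$ terms. □

LEMMA 2. *(i) For every $A\subset\{1,\dots,m\}$,*

$$R(B)\le(m+1)^{r_{B^c}(A)+r_B(A^c)}.$$

*(ii) Suppose that the list $f_1,\dots,f_m$ consists of $M$ functions $f_1,\dots,f_M$ that are linearly independent modulo $\nu$-null sets, each occurring at least $q$ times. Then $R(B)\ge(q+1)^{\omega(B)}$, where*

$$\omega(B)=\min_{A\subset\{1,\dots,M\}}\{r_{B^c}(A)+r_B(\{1,\dots,M\}\setminus A)\}.$$

PROOF. (i) The product $\prod_{i\in A}(x_i+x'_i)$ is a polynomial of degree at most $m$ in $r_{B^c}(A)$ linear forms of $x'$, with coefficients depending on $x$. Its rank is thus at most $(m+1)^{r_{B^c}(A)}$. Treat $A^c$ symmetrically and apply Lemma 1.

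(ii) We use Edmonds' (1970) matroid intersection theorem. It states that for two matroids on a finite set, with rank functions $r_1$ and $r_2$, the largest common independent set has size $\min_A\{r_1(A)+r_2(A^c)\}$. It gives a set $I$ of $\omega(B)$ indices such that the coordinates in $I$ are linearly independent both on $V_B$ and on $V_{B^c}$.

Delete the repeated coordinates. Then $V_B,V_{B^c}\subset\mathbb R^M$ and $P=\prod_{i\le M}(x_i+x'_i)^{n_i}$ with $n_i\ge q$. Linear independence of $f_1,\dots,f_M$ means that $V_B+V_{B^c}=\mathbb R^M$. We can therefore choose $\bar x\in V_B$ and $\bar x'\in V_{B^c}$ with $\bar x_i+\bar x'_i=\mathbb 1_{\{i\notin I\}}$. As $\varepsilon\to0$,

$$\varepsilon^{-\sum_{i\in I}n_i}\,P(\bar x+\varepsilon x,\ \bar x'+\varepsilon x')\longrightarrow\prod_{i\in I}(x_i+x'_i)^{n_i}$$

coefficientwise. The coordinates in $I$ are free on both sides, so the binomial expansion shows that the limit has rank $\prod_{i\in I}(n_i+1)$. Lower semicontinuity and Lemma 1 finish the proof. □

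### D Proof of Proposition 3

#### D.1 Sufficiency

*(a) implies (b).* Given $T$, take $a$ and $\tau$ from Definition 3. Write

$$t-a=\tau j(t)+\vartheta(t),\qquad y=\tau l(y)+\theta(y),$$

with integers $j(t),l(y)$ and with $\vartheta(t),\theta(y)\in[0,\tau)$. Then $\theta$ is a sweep, and $t-y$ lies in $[a+j\tau,a+(j+1)\tau)$ for

$$j=j(t)-l(y)-\mathbb 1_{\{\theta(y)>\vartheta(t)\}}.$$

Only finitely many exponential polynomials $\varphi_j$ occur as pieces on $(-T,T)$. The functions $y\mapsto\varphi_j(t-y)$, over all these $j$ and all $t$, span a finite-dimensional space. Let $b$ list the products of a basis of this space with the indicators of the sets $\{l(y)=l\}$, $0\le l\le T/\tau$. Then $b$ is bounded. For each $t$, on either side of $\theta(y)=\vartheta(t)$, the kernel is almost everywhere a linear combination of the entries of $b$.

*(b) implies (c).* Let $B=\{\theta\le u\}$ and $A=\{i:\vartheta_i\le u\}$. For $i\in A$, the function $f_i$ is a linear form in $\mathbf b$ on $B^c$. For $i\notin A$, it is a linear form in $\mathbf b$ on $B$. Lemma 2(i) gives $R(B)\le(m+1)^{2\gamma r}$.

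#### D.2 Finite rank and singular points

Let $\Sigma$ be the set of points that have no neighbourhood on which $\varphi$ agrees almost everywhere with an exponential polynomial. It is closed. By analytic continuation, $\varphi$ agrees almost everywhere with a single exponential polynomial on each component of $\mathbb R\setminus\Sigma$.

For measurable $A,E\subset\mathbb R$, say that $k$ *has rank at most $r$ on $A\times E$* if $\det(\varphi(t_i-y_j))_{i,j=0}^r=0$ almost everywhere on $A^{r+1}\times E^{r+1}$. For a bounded, compactly supported weight $\chi\ge0$ and $\mathbf t=(t_1,\dots,t_p)$, let

$$\Gamma_\chi(\mathbf t)=\Big(\int\varphi(t_i-y)\varphi(t_j-y)\chi(y)\,dy\Big)_{i,j\le p}.$$

This Gram matrix is continuous in $\mathbf t$, because translation is continuous in $L^2_{\rm loc}$. Andréief's identity reads

$$\det\Gamma_\chi(\mathbf t)=\frac1{p!}\int\big\{\det(\varphi(t_i-y_j))_{i,j\le p}\big\}^2\prod_{j\le p}\chi(y_j)\,dy_j. \tag{D.1}$$

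LEMMA 3. *Suppose that $k$ has rank at most $r$ on $A\times E$. If $\bar t$ and $\bar y$ are Lebesgue density points of $A$ and $E$, then $\bar t-\bar y\notin\Sigma$.*

PROOF. Choose $\varepsilon>0$ such that both $(\bar t-2\varepsilon,\bar t+2\varepsilon)\setminus A$ and $(\bar y-2\varepsilon,\bar y+2\varepsilon)\setminus E$ have measure less than $\varepsilon/(r+1)$. Take any $t_0,\dots,t_r$ within $\varepsilon$ of $\bar t$ and any $y_0,\dots,y_r$ within $\varepsilon$ of $\bar y$. A union bound gives

$$\int_{-\varepsilon}^{\varepsilon}\prod_{i=0}^r\mathbb 1_A(t_i+v)\mathbb 1_E(y_i+v)\,dv>0.$$

Multiply this quantity by $\{\det(\varphi(t_i-y_j))\}^2$ and integrate over all such $t_i$ and $y_j$. The determinant is unchanged by the common shift $v$, so the result is zero, by the hypothesis and Fubini's theorem. Hence $k$ has rank at most $r$ on the whole square of half-side $\varepsilon$ centred at $(\bar t,\bar y)$.

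By (D.1) and continuity, the functions $\varphi(t-\cdot)$ with $|t-\bar t|<\varepsilon$ span a space of dimension at most $r$ in $L^2(\bar y-\varepsilon,\bar y+\varepsilon)$. Being finite-dimensional, this space is closed under convergence in the sense of distributions. Taking difference quotients in $t$ shows that it contains all the distributional derivatives $\varphi^{(j)}(\bar t-\cdot)$. Those with $0\le j\le r$ are linearly dependent. So $\varphi$ solves a non-trivial constant-coefficient equation near $\bar t-\bar y$ in the sense of distributions, and every such solution is an exponential polynomial. □

#### D.3 Necessity

Assume that (a) fails. It suffices to prove (7). Indeed, for every sweep the map $u\mapsto|\{\theta\le u\}\cap J|$ is continuous and takes the value $|J|/2$, so (7) contradicts (c).

A finite set in which all ratios of consecutive gaps are rational lies in an arithmetic progression. If every bounded part of $\Sigma$ were such a set, (a) would hold. So one of two cases occurs:

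1. $\Sigma$ contains $\sigma_0<\sigma_1<\sigma_2$ with $(\sigma_1-\sigma_0)/(\sigma_2-\sigma_1)$ irrational;
2. $\Sigma$ contains a convergent sequence of distinct points.

Let $\Sigma_0$ be this triple or sequence, and choose $L>0$ with $\Sigma_0\subset[-L,L]$. Let $T\ge8L$ and $U=[2L,6L]$. Put $J=[3L,3L+\sigma_2-\sigma_0)$ in case 1 and $J=[3L,5L)$ in case 2. For $\sigma\in\Sigma_0$ we then have

$$J+\sigma\subset U,\qquad U-\sigma\subset(0,T).$$

Call $B\subset[0,T]$ *balanced* if it meets the condition in (7), and write $B^c=[0,T]\setminus B$. All exact observations will come from one sample $\ell$ with $\rho(s_\ell>0)>0$. The linear relations among the $f_i\mathbb 1_B$ are then those among the functions $\varphi(T_i-\cdot)$ in $L^2(B)$.

*Step 1. There are no measurable $A\subset U$ and balanced $B$ such that $k$ has finite rank on both $A\times B^c$ and $(U\setminus A)\times B$.*

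Suppose that there are, and fix $\sigma\in\Sigma_0$. Almost every $t\in U$ is a density point of whichever of $A$ and $U\setminus A$ contains it. Likewise $t-\sigma$ is a density point of whichever of $B$ and $B^c$ contains it. Lemma 3 therefore gives $\mathbb 1_A(t)=\mathbb 1_B(t-\sigma)$ for almost every $t\in U$. Hence, for $\sigma,\sigma'\in\Sigma_0$,

$$\mathbb 1_B(y)=\mathbb 1_B(y+\sigma-\sigma')\quad\text{for almost every }y\in J. \tag{D.2}$$

In case 1, map $y\in J$ to $y+(\sigma_1-\sigma_0)$ if this point lies in $J$, and to $y-(\sigma_2-\sigma_1)$ otherwise. This is an irrational rotation of $J$, so it is ergodic. By (D.2), $\mathbb 1_B$ is invariant under it and is thus almost everywhere constant on $J$.

In case 2, (D.2) holds for a sequence of non-zero shifts tending to zero. The distributional derivative of $\mathbb 1_B$ then vanishes in the interior of $J$, with the same conclusion. In both cases $B$ is not balanced.

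*Step 2. There is a sequence $t_1,t_2,\dots$, equidistributed in $U$, whose translates $\varphi(t_i-\cdot)$ are linearly independent in $L^2[0,T]$.*

Let $\mathcal E$ be a finite-dimensional subspace of $L^2[0,T]$, and consider the closed set $A=\{t\in U:\varphi(t-\cdot)\in\mathcal E\}$. By (D.1), $k$ has finite rank on $A\times[0,T]$. If $A$ had a density point $\bar t$, Lemma 3 with $\bar y=\bar t-\sigma$ and $\sigma\in\Sigma_0$ would give a contradiction. So $|A|=0$. By induction, independent uniform points of $U$ almost surely have linearly independent translates. They are also almost surely equidistributed. Fix one such sequence.

*Step 3. For every $r$ there is $M$ such that, for the times $t_1,\dots,t_M$, every balanced $B$ has $\omega(B)>r$.*

Let $\mathcal X$ be the set of measurable $\chi:[0,T]\to[0,1]$ whose mean over $J$ lies in $[1/3,2/3]$. It is compact and metrizable in the weak-* topology of $L^\infty$. The matrices $\Gamma_\chi(\mathbf t)$ and $\Gamma_{1-\chi}(\mathbf t)$, with integration over $[0,T]$, are jointly continuous in $(\mathbf t,\chi)$. Since

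$$|\{\chi=1\}\cap J|\le\int_J\chi\le|\{\chi>0\}\cap J|,$$

each $\chi\in\mathcal X$ admits a balanced set $B_\chi$ with

$$\{\chi=1\}\subset B_\chi\subset\{\chi>0\}. \tag{D.3}$$

Suppose that the claim fails for some $r$. Then for every $M$ there are a balanced $B_M$ and $A_M\subset\{1,\dots,M\}$ with $r_{B_M^c}(A_M)\le r$ and $r_{B_M}(A_M^c)\le r$. Put

$$\eta_M=\frac1M\sum_{i\in A_M}\delta_{t_i},\qquad \eta_M'=\frac1M\sum_{i\in A_M^c}\delta_{t_i}.$$

Along a subsequence, $\eta_M\to\eta$ and $\eta'_M\to\eta'$ weakly, and $\mathbb 1_{B_M}\to\chi$ in $\mathcal X$. The sum $\eta+\eta'$ is the uniform law on $U$, so both limits have densities.

The determinant of $\Gamma_{1-\mathbb 1_{B_M}}$ vanishes at every $(r+1)$-tuple of atoms of $\eta_M$. That of $\Gamma_{\mathbb 1_{B_M}}$ vanishes at every such tuple for $\eta'_M$. By joint continuity, these determinants converge uniformly on $U^{r+1}$. Hence

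$$\int\det\Gamma_{1-\chi}\,d\eta^{\otimes(r+1)}=\int\det\Gamma_\chi\,d\eta'^{\otimes(r+1)}=0.$$

Let $A$ be the set on which the density of $\eta$ is positive. The density of $\eta'$ is positive almost everywhere on $U\setminus A$. By (D.1), $k$ has rank at most $r$ on $A\times\{\chi<1\}$ and on $(U\setminus A)\times\{\chi>0\}$. By (D.3), the pair $A$, $B_\chi$ contradicts Step 1.

*Step 4. Conclusion.*

Given $C$, take a positive integer $r\ge C$ and the corresponding $M$ from Step 3. For $m>M^{r+1}$, let $\bar{\mathbf t}\in U^m$ consist of $t_1,\dots,t_M$, each repeated at least $\lfloor m/M\rfloor$ times. For these data and every balanced $B$, Lemma 2(ii) gives

$$R(B)\ge(m/M)^{r+1}>m^C.$$

It remains to pass from $\bar{\mathbf t}$ to an open set. For $\mathbf t\in(0,T)^m$ and $\chi\in\mathcal X$, let $\mathcal R(\mathbf t,\chi)$ be the rank of the polynomial

$$(a,a')\longmapsto\prod_{i=1}^m\big(\Gamma_\chi(\mathbf t)a+\Gamma_{1-\chi}(\mathbf t)a'\big)_i$$

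on $\mathbb R^m\times\mathbb R^m$. This function is lower semicontinuous. The ranges of the two Gram matrices are $V_{\{\chi>0\}}$ and $V_{\{\chi<1\}}$. So Lemma 1 gives $\mathcal R(\mathbf t,\mathbb 1_B)=R(B)$, and (D.3) gives $\mathcal R(\bar{\mathbf t},\chi)\ge R(B_\chi)>m^C$ for every $\chi\in\mathcal X$.

Since $\mathcal X$ is compact, there is a neighbourhood $O$ of $\bar{\mathbf t}$ such that $\mathcal R>m^C$ on $O\times\mathcal X$. On $O$ no $f_i$ is null, since otherwise $\mathcal R$ would be zero. The marginal likelihood is thus positive there, and it is finite by the assumptions on $\rho$ and $\varphi$. This proves (7). □

### E Proof of Corollary 1

In Appendix B take $\theta(y)=y$, $\mathbf b=\beta s$, $u_i=e_{\ell_i}$ and $v_i=0$. By (B.1) with $\alpha=0$,

$$(L_j\cdots L_m1)(\xi)=\mathbb E\prod_{i=j}^m\{\xi_{\ell_i}+N^*(f_i)\}. \tag{E.1}$$

Only the $\ell_j$-th axis and the diagonal contribute to the integral in $L_j$. Expand the integrand by Taylor's formula along these two directions and use

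$$\int_0^\infty\frac{(\beta v)^{p+1}}{p!}\,e^{-v(1+K_o(y))}\,\frac{dv}{v}=\Big(\frac{\beta}{1+K_o(y)}\Big)^{p+1}. \tag{E.2}$$

This shows that (8) is the relation $q_j=L_jq_{j+1}$. So $q_j$ equals (E.1), and it has degree at most $m_\ell$ in $\xi_\ell$. Each step of (8) takes $O(m)$ first-order differentiations and additions of polynomials, each costing $O(\gamma D)$. The value of $\psi$ follows from $\int_0^\infty(1-e^{-vK})e^{-v}v^{-1}dv=\log(1+K)$. This proves (i).

Points added before step $j$ have locations in $[0,T_j]$. Hence $x_i=\xi_{\ell_i}$ for $i\ge j$, and $Q_j(x)=q_j(\xi)$ by (A.3). The same Taylor expansion writes the density in (5) as a sum of non-negative terms. Normalizing each of them by (E.2) gives (ii).

For (iii) we may assume $m\ge1$. First let $B=[0,u]$. On $V_B\times V_{B^c}$ we have $x'_i=0$ if $T_i\le u$. If $T_i>u$, then $x_i$ is a linear form $\xi_{\ell_i}$ that depends only on the sample. So the polynomial of Lemma 1 is a combination of the functions $\xi^\alpha\prod_{T_i\le u}x_i$, $0\le\alpha_\ell\le m_\ell$, with coefficients depending on $x'$. The width is therefore at most $D$.

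Conversely, every sweep has a set $B=\{\theta\le u\}$ such that both $B$ and $B^c$ meet $(0,T_1)$ in positive measure. Since $z>0$, the jumps on the axes show that both $V_B$ and $V_{B^c}$ contain all the vectors $(\xi_{\ell_i})_{i\le m}$, $\xi\in\mathbb R^\gamma$. On these subspaces the polynomial of Lemma 1 is $\prod_\ell(\xi_\ell+\xi'_\ell)^{m_\ell}$, which has rank $D$. □
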